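# Unbiased spike sorting along density valleys characterizes Laplace noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the waveform clusters of neurons overlap, some spikes are misclassified, and tuning curves estimated from the sorted spikes are typically biased. The established remedy is to fit a mixture model that includes the covariates and to divide each spike among the neurons. We ask when the errors of a simpler procedure cancel on their own. The procedure cuts the waveform density along its valleys, separately at each covariate value, and gives each spike a hard label. Suppose that there are finitely many spike templates in two or more dimensions, and that the noise is spherical Laplace. We prove that valley cuts are then exactly unbiased, for any number of neurons, any overlap and any tuning curves, and that a model-free sample version is consistent. We also prove two converses. Among smooth spherical unimodal noise laws, only the Laplace gives unbiased cuts for two neurons at all separations and rate ratios. Among all nonzero noise laws, only the spherical Laplace preserves the probability of every basin for every smooth signal. Finally, we obtain an exact bias formula for two neurons separated by a valley. Gaussian noise always inflates the rate of the more active neuron, whereas $t$ noise deflates it when the templates are far enough apart.

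modal clustering | mean shift | mixture models | tuning curves | Laplace distribution

An extracellular electrode usually records several neurons, so its spikes must be sorted before the firing rate of any one neuron can be related to behavior. Ventura (1) showed that this step distorts the result. A classification rule that ignores the rate-modulating covariates lets the tuning of each neuron leak into that of its neighbors. She proved that soft assignments computed from a correct covariate-dependent mixture model remove the bias. She also argued that hard assignments from the same model remain biased unless the clusters are disjoint.

Ref. 1 mentions one more way to use covariates, which is to plot them with the waveform features and cut the clusters by eye. Its example has perfectly separated clusters. What happens when they overlap? A natural way to cut is to follow the valleys of the point cloud. Valleys move with the firing rates: when one neuron fires more, it pushes the valley toward its neighbor. A tuning curve is unaffected by misclassification if the spikes a neuron loses are balanced by those it gains. We therefore ask: *for which noise do the valleys move by exactly the amount that keeps this balance?*

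Our first contribution is the answer, which is the Laplace distribution. We prove that it is sufficient, and that it is necessary in two senses made precise below. Our second contribution is a formula for the imbalance between two neurons under other spherical noise. It gives the direction of the bias for the Gaussian and $t$ models used in spike sorting (2).

## 1. Background and Results

We follow the notation of ref. 1. An electrode records $I$ neurons with tuning curves $\lambda_i(c)$, in spikes per time bin. An event is produced by a combination of neurons $x\in\{0,1\}^I\setminus\{0\}$, so joint spikes are allowed. Given an event at covariate value $c$, combination $x$ has probability $\pi_x(c)$.

The measurement $a\in\mathbb R^d$ is a noise-free waveform, with law $\nu_x$, plus independent noise $N$. If $N$ has density $g$, measurements have density

$$f(\cdot\mid c)=\nu_c*g,\qquad \nu_c=\sum_x\pi_x(c)\,\nu_x. \tag{1}$$

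In the *template model*, each $\nu_x$ is concentrated on finitely many points, called templates, and different combinations have different templates. A joint spike may have one template for each lag, for example. We drop $c$ when it is fixed, and write $f(R)=\int_R f$.

### 1.1. Background

**Cutting along valleys.** An *ascent path* is a solution of $\dot a=\nabla f(a\mid c)$. The *basin* of a peak is the set of points whose paths end there. We allow peaks of infinite height. A Borel set is a *valley region* if every ascent path lies entirely inside it or entirely outside it. Basins are valley regions.

The *valley sorter* gives an event the label of the peak in whose basin it lies. As with any clustering method, each peak must be named once as a neuron or combination. We write $Y_i^{\rm valley}\in\{0,1\}$ for the resulting spike train of neuron $i$. The sorter is *unbiased* if $E(Y_i^{\rm valley}\mid c)=\lambda_i(c)$.

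This is modal, or mean shift, clustering (3, 4), applied at each $c$. Gradient ascent has been used to sort waveforms (5), and consistency and risk bounds are available for estimates of paths and basins (6, 7). That theory takes the basins as its target. Basins and mixture components are generally different objects, and even their numbers can differ (8). We know of no earlier result that determines when their probabilities agree.

**Laplace noise.** The spherical Laplace distribution with scale $\sigma>0$ is the law of $\sigma\sqrt{2W}\,G$, where $W$ is standard exponential and $G$ is an independent standard Gaussian vector (9). Its characteristic function is $1/(1+\sigma^2|\xi|^2)$. When $d=1$, its density is $e^{-|a|/\sigma}/(2\sigma)$. Elliptical Laplace noise reduces to the spherical case by whitening. Under spherical Laplace noise, Eq. 1 becomes

$$f-\sigma^2\nabla^2f=\nu \tag{2}$$

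in the sense of distributions. This identity is familiar from deconvolution (10).

**Flux through basin boundaries.** A gradient field has no flux through the boundary of one of its basins. This principle underlies Bader's partition of molecules into atoms (11) and the equal volumes of gravitational allocation (12, 13). Related transport arguments give generative models, including Yukawa models (14) and Beckmann transport models (15). Our sufficiency proof borrows the principle. In allocation and generative modeling, the field is constructed to reach a prescribed target. Here the field is the gradient of the observed density, and the problem is to determine when it reaches the unobserved signal.

### 1.2. Results

**Theorem 1.1.** *Let the noise be spherical Laplace.*

*(a) Let $d\ge1$ and let $\nu$ have compact support. If $\nu$ has a smooth density, then $f(R)=\nu(R)$ for every valley region $R$. For general $\nu$, with paths taken outside its support, the same holds for every valley region whose boundary misses that support.*

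*(b) In the template model with $d\ge2$, the peaks of $f(\cdot\mid c)$ are exactly the templates of positive probability. The probability of each basin equals that of its template. Hence*

$$E(Y_i^{\rm valley}\mid c)=\lambda_i(c)\qquad\text{for all } i \text{ and } c.$$

*(c) In the setting of (b), observe $n$ independent events at a given $c$. Form their Gaussian kernel density estimate, with bandwidth $h_n\to0$ such that $nh_n^{2d+2}/\log n\to\infty$. Move each event to the end of its ascent path on this estimate. Almost surely, the empirical distribution of the endpoints converges weakly to $\nu_c$.*

Part (b) requires neither a minimum separation of the templates nor independence of the neurons. The procedure in (c) does not use $\sigma$, the templates, their number, or a tuning model. The peaks do not move with $c$, so clusters can be matched across conditions by location.

**An example.** Take $d=1$ and two neurons that never spike jointly. Let their templates be $0$ and $D$, and their proportions $\pi_1(c)$ and $\pi_2(c)$. Assume that $|\log(\pi_1/\pi_2)|<D/\sigma$ for all $c$. Between the templates,

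$$f'(a)=\frac{\pi_2\,g(a-D)-\pi_1\,g(a)}{\sigma}.$$

The valley $v$ therefore solves $\pi_1e^{-v/\sigma}=\pi_2e^{-(D-v)/\sigma}$. The two sides of this equation are twice the probabilities of the two kinds of error, so the errors balance. With $D=2\sigma$, about 18% of spikes are misclassified at equal rates. Nevertheless both tuning curves are exactly unbiased as long as the rates stay within a factor $e^2\approx7.4$ of each other.

Here the valley is also the boundary of the covariate-dependent Bayes rule, Eq. 7 of ref. 1. The claim made there, that this rule is biased whenever clusters overlap, thus has an exception. The conclusion of ref. 1 for fixed rules that ignore $c$ is unaffected.

**Other noise.** Call the noise *radial* if $g(a)=\varphi(|a|)$, where $\varphi$ is $C^2$ and $\varphi'<0$ on $(0,\infty)$. With $\omega_d$ the area of the unit sphere, define

$$S(r)=P(|N|>r),\qquad Q(r)=\omega_dr^{d-1}|\varphi'(r)|,\qquad H(r)=\frac{S(r)}{Q(r)}.$$

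Consider two neurons without joint spikes. Their templates $\mu_1,\mu_2$ are a distance $D$ apart, and their proportions are $\pi_1>\pi_2>0$. Put $r_i=|a-\mu_i|$.

Walk from the midpoint of the templates toward $\mu_2$. The density initially falls. We call the neurons *resolved* if we meet a stationary point before $\mu_2$, and the first such point $v$ is a nondegenerate minimum along the axis. For $d\ge2$, the ascent paths that end at $v$ form a surface, the *cut*. It divides space into regions $R_1\ni\mu_1$ and $R_2\ni\mu_2$.

Let $e_i$ be the probability that an event comes from neuron $i$ and falls on the wrong side. The bias in the proportion of neuron 1 is $e_2-e_1$.

**Theorem 1.2.** *Let $d\ge2$, let the noise be radial, and let the two neurons be resolved. Then $r_2<r_1$ on the cut, and there is a positive measure $\Phi$ on the cut such that*

$$e_1=\int H(r_1)\,d\Phi,\qquad e_2=\int H(r_2)\,d\Phi. \tag{3}$$

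*(a) For spherical Gaussian noise, $e_2>e_1$. The neurons are resolved whenever $f$ has two peaks.*

*(b) For spherical $t$ noise with $m$ degrees of freedom and unit scale, $e_2<e_1$ whenever the cut stays farther than $\sqrt{m(m+d)/2}$ from $\mu_2$. At fixed $\pi_1>\pi_2$, the neurons are resolved and this condition holds for all large $D$.*

Gaussian noise thus exaggerates the difference between the two rates, and $t$ noise shrinks it for distant templates. By Eq. 3, the bias vanishes if $H$ is constant. An oscillating $H$, or noise without spherical symmetry, might conceivably also make it vanish throughout. The next theorem addresses both possibilities.

**Theorem 1.3.**

*(a) Let $d\ge2$ and let the noise be radial. Suppose that for every $D>0$, and all sufficiently small $\pi_2/\pi_1$ (depending on $D$), the two neurons are resolved and $e_1=e_2$. Then the noise is spherical Laplace.*

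*(b) Let $d\ge1$ and let $N$ have an arbitrary distribution. Suppose that $f(R)=\nu(R)$ for every smooth compactly supported signal density $\nu$ and every basin $R$ of a nondegenerate peak of $f(a)=E\,\nu(a-N)$. Then $N$ is spherical Laplace or almost surely zero.*

By Theorem 1.1, Laplace noise has both properties. In (a), it resolves the neurons because $\varphi''>0$ and $\varphi'(0+)=-\infty$. Part (a) uses only two templates, and assumes no particular behavior of $\varphi$ at zero or infinity. Part (b) uses more signals, but assumes no symmetry, moments or density for the noise.

## 2. Discussion

The remedy of ref. 1 has three ingredients: tuning information, a fitted waveform model, and soft assignments. For templates in Laplace noise with $d\ge2$, the first ingredient suffices. Every neuron gains on average as many spikes as it loses, provided the valleys are redrawn at each covariate value. Cuts drawn once from pooled data remain biased.

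The result also concerns clustering in general. For a finite location mixture of spherical Laplace densities in two or more dimensions, modal clusters and mixture components agree in number, location and weight. Theorem 1.3 shows how special this agreement is.

We do not claim that electrode noise is Laplace. That density is unbounded when $d\ge2$, and Eq. 1 ignores truncation by the detection threshold. For practice, Eq. 3 may be the more useful statement. For two resolved neurons in radial noise, the direction of the bias is determined whenever $H$ is monotone over the relevant distances. Since $H$ depends only on the noise, it can in principle be examined in spike-free stretches of a recording. Theorem 1.2 also warns that sorting errors can sharpen tuning as well as flatten it.

Two limitations remain. Exact unbiasedness refers to the valleys of the true density, just as it refers to the true model in ref. 1. For estimated valleys we have proved only consistency, which needs many events per condition. In addition, we have not determined the direction of the bias for three or more neurons under non-Laplace noise.

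## 3. Methods

Throughout, $\zeta_n(a)=\zeta(a/n)$, where $\zeta$ is smooth, compactly supported, equal to 1 near the origin, and takes values in $[0,1]$. A $\pi$ without a subscript is the usual constant.

**Proof of Theorem 1.1(a):** The Gaussian mixture representation shows that $g$ is smooth away from 0 and that $\nabla g$ is integrable. Hence $V=\sigma^2\nabla f$ is integrable, and $\operatorname{div}V=f-\nu$ by Eq. 2. Let $U=\mathbb R^d$ if $\nu$ has a smooth density, and let $U$ be the complement of its support otherwise. Then $V$ is smooth on $U$.

Take $\chi\in C_c^\infty(U)$ and a ball $B$ containing its support. The flow of $\chi V$ moves points along ascent paths and fixes the complement of $B$, so it maps $R\cap B$ onto itself. Differentiating the volume of the image at time zero gives $\int_R\operatorname{div}(\chi V)=0$, that is,

$$\int_R(\chi f+\nabla\chi\cdot V)=\int_R\chi\,d\nu. \tag{4}$$

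In the second case, choose $\chi_0\in C_c^\infty(\mathbb R^d)$ equal to 1 near the support of $\nu$ and to 0 near $\partial R$. Then $\chi_01_R$ is smooth, and testing Eq. 2 against it gives Eq. 4 for $\chi_0$. For large $n$, we have $\zeta_n-\chi_0\in C_c^\infty(U)$.

In both cases, therefore, Eq. 4 holds for $\chi=\zeta_n$. Letting $n\to\infty$ gives $f(R)=\nu(R)$. Q.E.D.

**Proof of Theorem 1.1(b):** The mixture representation gives $\varphi(0+)=\infty$, and $-\varphi'(r)\sim Cr^{1-d}$ as $r\to0$, with $C>0$. Near a template $\mu$ of positive probability, the other templates contribute a bounded gradient. So $\mu$ is a peak, and all paths in a small ball around $\mu$ end there. Away from these templates, $\nabla^2f=f/\sigma^2>0$, so there are no other peaks.

The basin $R$ of $\mu$, with $\mu$ included, is an open valley region whose boundary misses the support of $\nu$. Part (a) gives $f(R)=\nu(\{\mu\})$. These probabilities sum to 1, so almost every event is labeled, and label $x$ has probability $\pi_x(c)$. Consequently

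$$E(Y_i^{\rm valley}\mid c)=P(\text{event}\mid c)\sum_{x:\,x_i=1}\pi_x(c)=\lambda_i(c).$$

Q.E.D.

**Proof of Theorem 1.1(c):** The estimate $\hat f$ is real analytic, positive, and vanishes at infinity. Its ascent paths are therefore bounded, and they converge by Łojasiewicz's theorem on bounded trajectories of analytic gradient fields.

On compact subsets of $U$, $E\nabla\hat f\to\nabla f$ uniformly, since $\nabla f$ is integrable and continuous on $U$. The gradient $\nabla\hat f$ is an average of $n$ independent terms, each bounded by $Ch_n^{-d-1}$ and with Lipschitz constant at most $Ch_n^{-d-2}$. Apply Hoeffding's inequality on a grid of polynomial size, and then the Borel–Cantelli lemma. Almost surely, $\nabla\hat f\to\nabla f$ uniformly on compact subsets of $U$.

Fix a template $\mu$ with basin $R$, a small $\eta>0$, and a compact set $K\subset R\setminus\{\mu\}$. For large $n$, $\nabla\hat f$ points inward on the sphere of radius $\eta$ about $\mu$, so the ball it bounds traps estimated paths. True paths from $K$ come within $\eta/2$ of $\mu$ in bounded time, and until then they stay in a compact subset of $U$. By Gronwall's inequality, all estimated paths from $K$ enter the trapping ball when $n$ is large.

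The fraction of endpoints within $\eta$ of $\mu$ thus has lower limit at least $f(K)$. Letting $K$ increase gives the lower bound $\nu(\{\mu\})$. These bounds sum to 1 and $\eta$ is arbitrarily small, which proves weak convergence. Q.E.D.

**Proof of Theorem 1.2:** By rotational symmetry we work in a half-plane bounded by the axis through the templates. The second derivative of $f$ across the axis at $v$ is $\sum_i\pi_i\varphi'(r_i)/r_i<0$. Hence $v$ is a hyperbolic saddle, and exactly one path $\Gamma$ in the open half-plane ends at $v$.

Let $\theta_i$ be the angle at $\mu_i$ of the triangle $\mu_1\mu_2a$. These angles are coordinates on the half-plane, with range $\theta_1,\theta_2>0$, $\theta_1+\theta_2<\pi$. Along an ascent path,

$$\dot\theta_1=-\frac{\pi_2|\varphi'(r_2)|\sin(\theta_1+\theta_2)}{r_1},\qquad
\dot\theta_2=-\frac{\pi_1|\varphi'(r_1)|\sin(\theta_1+\theta_2)}{r_2}. \tag{5}$$

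Follow $\Gamma$ outward from $v$, that is, backward in time. Both angles increase strictly from 0, to limits $\alpha_1$ and $\alpha_2$. There is no stationary point off the axis, so $\alpha_1+\alpha_2=\pi$ and $\Gamma$ goes to infinity.

On a ray from $\mu_i$, the angle $\theta_i$ is fixed and the other angle increases. The ray therefore crosses $\Gamma$ once if $\theta_i<\alpha_i$, and never otherwise. Let $\Omega(\theta)$ be the fraction of directions within angle $\theta$ of a given direction, so that $\Omega'(\theta)\propto\sin^{d-2}\theta$. Conditioning on the direction of the noise gives

$$e_i=\pi_i\int_\Gamma S(r_i)\,d\Omega(\theta_i). \tag{6}$$

Eq. 5 and the sine law $r_1\sin\theta_1=r_2\sin\theta_2$ show that, along $\Gamma$,

$$\pi_1Q(r_1)\,d\Omega(\theta_1)=\pi_2Q(r_2)\,d\Omega(\theta_2).$$

Call this measure $d\Phi$. It gives positive mass to every arc of $\Gamma$, and Eq. 6 becomes Eq. 3.

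On the hyperplane $r_1=r_2$, the gradient points strictly toward the side of $\mu_1$. A path that meets $\{r_1\le r_2\}$ stays there and cannot end at $v$. Hence $r_2<r_1$ on $\Gamma$.

*Gaussian noise.* With unit variance,

$$H(r)=\int_1^\infty s^{d-1}e^{-r^2(s^2-1)/2}\,ds.$$

This is strictly decreasing, so $e_2>e_1$.

All stationary points lie between the templates. At signed distance $u$ from the midpoint toward $\mu_2$, the slope of $f$ has the sign of $\log(\pi_2/\pi_1)-L(u)$, where

$$L(u)=\log\frac{D+2u}{D-2u}-Du.$$

The function $L$ vanishes at 0, is strictly concave for $u<0$, and is strictly convex for $u>0$. So there is exactly one peak with $u<0$. A second peak requires $L<\log(\pi_2/\pi_1)$ somewhere on $u>0$. By convexity the first crossing is then simple, and the neurons are resolved.

*$t$ noise.* Put $\ell=(m+d)/2$ and $y=r^2/m$. Then

$$H(r)=\frac m{2\ell}\int_1^\infty s^{d-1}\frac{(1+y)^{\ell+1}}{(1+ys^2)^{\ell}}\,ds.$$

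The logarithmic derivative of the integrand in $y$ exceeds $(\ell+1)/(1+y)-\ell/y$, which is nonnegative for $y\ge\ell$. Thus $H$ increases strictly beyond $r_0=\sqrt{m\ell}$, and Eq. 3 gives $e_2<e_1$ under the stated condition.

For large $D$, the gradient points inward on the sphere $r_2=r_0$. The axial slope then changes sign between the midpoint and this sphere. On that segment $f$ is strictly convex, because $\varphi''>0$ beyond $r_0$. So the neurons are resolved, $v$ lies outside the sphere, and $\Gamma$ cannot enter it. Q.E.D.

**Proof of Theorem 1.3(a):** When neuron 2 rarely fires, its region is a thin tube extending behind $\mu_2$. We measure this tube, compare it at two separations to show that $H$ is monotone, and then apply Eq. 3.

*Step 1: the probability of the tube.* Fix $D$ and let $\varepsilon=\pi_2/\pi_1\to0$. Let $P_i$ be the law of $\mu_i+N$. Unbiasedness gives $P_1(R_2)=\varepsilon P_2(R_1)\le\varepsilon$. Since $P_2$ is absolutely continuous with respect to $P_1$, it follows that $P_2(R_2)\to0$. Hence

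$$P_1(R_2)\sim\varepsilon. \tag{7}$$

The distance $r_*=|v-\mu_2|<D/2$ satisfies $|\varphi'(r_*)|=|\varphi'(D-r_*)|/\varepsilon\to\infty$, so $r_*\to0$.

Use polar coordinates $(r,\theta)=(r_2,\theta_2)$ about $\mu_2$. The velocity $(\dot r,r\dot\theta)$ is a positive multiple of $(\cos\theta-k,\,-\sin\theta)$, where

$$k(r,\theta)=\frac rD+\frac{\varepsilon\,r_1|\varphi'(r)|}{D\,|\varphi'(r_1)|}.$$

So $\Gamma$ is a graph $r(\theta)$, with $r(0+)=r_*$ and

$$\frac{d\log r}{d\theta}=\frac{k(r,\theta)-\cos\theta}{\sin\theta}. \tag{8}$$

By the definition of $v$, we have $k(r_*,0)=1$, and $k(r,0)<1$ for $r_*<r\le D/2$.

*Step 2: the width of the tube.* Fix $0<\eta<D/2$ and take $\varepsilon$ small enough that $r_*<\eta$. Let $b$ be the first point of $\Gamma$, going outward, with $r_2=\eta$. Put $\beta=\pi-\theta_2(b)$.

Before $b$ we have $|r_1-D|\le\eta$, so Eq. 6 gives

$$P_1(R_2)\ge S(D+\eta)\,\Omega(\theta_1(b)).$$

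By Eq. 7, $\theta_1(b)\to0$, and the sine law gives $\sin\theta_2(b)\to0$. The derivative in Eq. 8 is nonnegative at $b$, so $\cos\theta_2(b)\le\eta/D+O(\varepsilon)$. This keeps $\theta_2(b)$ away from 0. Therefore $\beta\to0$, and the sine law gives

$$\theta_1(b)\sim\frac{\eta\beta}{D+\eta}.$$

We next show that $\alpha_1\sim\theta_1(b)$. Beyond $b$ the angle $\theta_2$ is obtuse. Hence $r_1>D$, and $r_2=D\sin\theta_1/\sin(\theta_1+\theta_2)$ is increasing. Fix $M>\eta$ and let $b_M$ be the later point of $\Gamma$ where $r_2=M$. Between $b$ and $b_M$, Eq. 5 gives $d\theta_1/d\theta_2=O(\varepsilon)$, while $\theta_2$ changes by less than $\beta$. Thus $\theta_1(b_M)\sim\theta_1(b)$. Since $r_1(b_M)\le M+D$, the sine law gives

$$\alpha_1=\pi-\alpha_2\le\pi-\theta_2(b_M)\le(1+o(1))\Big(1+\frac DM\Big)\theta_1(b).$$

As $M$ is arbitrary and $\alpha_1\ge\theta_1(b)$, the claim follows.

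On all of $\Gamma$ we have $r_1\ge D-\eta$, so $P_1(R_2)\le S(D-\eta)\,\Omega(\alpha_1)$. Also $\Omega(\theta)\sim C_d\theta^{d-1}$ as $\theta\to0$. Combining the two bounds on $P_1(R_2)$ with Eq. 7 yields

$$\frac{S(D+\eta)}{(D+\eta)^{d-1}}-o(1)\ \le\ \frac{\varepsilon}{C_d(\eta\beta)^{d-1}}\ \le\ \frac{S(D-\eta)}{(D+\eta)^{d-1}}+o(1). \tag{9}$$

*Step 3: two separations.* Take $\bar D>D$, and mark with a bar all quantities at separation $\bar D$. Fix $0<\tau<1$ and choose

$$\bar\varepsilon=\tau\varepsilon\,\frac{|\varphi'(\bar D)|}{|\varphi'(D)|}.$$

The first term of $\bar k$ is smaller than that of $k$. The ratio of their second terms does not depend on $\varepsilon$, and it tends to $\tau$ as $r\to0$, uniformly in $\theta$. So for every small enough $\eta$, we have $\bar k<k$ on $0<r\le\eta$.

For small $\varepsilon$, both $r_*$ and $\bar r_*$ are below $\eta$. Then $k(\bar r_*,0)>\bar k(\bar r_*,0)=1$, which forces $\bar r_*<r_*$. The graph $\bar r(\theta)$ thus starts below $r(\theta)$. At a first meeting its slope would be at least that of $r(\theta)$, which Eq. 8 forbids while $r\le\eta$. Hence $\bar r$ reaches $\eta$ at a larger angle, and $\bar\beta<\beta$.

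Apply Eq. 9 at both separations and let $\varepsilon\to0$:

$$\tau\frac{|\varphi'(\bar D)|}{|\varphi'(D)|}\le\frac{S(\bar D-\eta)\,(\bar D+\eta)^{1-d}}{S(D+\eta)\,(D+\eta)^{1-d}}.$$

Letting $\eta\to0$ and then $\tau\to1$ gives $H(D)\le H(\bar D)$.

*Step 4: $H$ is constant.* Since $H$ is nondecreasing, the continuous function $H(r_1)-H(r_2)$ is nonnegative on $\Gamma$. Its integral against $\Phi$ is $e_1-e_2=0$, so it vanishes on $\Gamma$. At the endpoint $v$, this says that $H(r_*)=H(D-r_*)$. Since $r_*\to0$ and $D$ is arbitrary, $H$ equals a positive constant $\sigma^2$.

Differentiating $S=\sigma^2Q$ gives

$$\varphi=\sigma^2r^{1-d}(r^{d-1}\varphi')'.$$

The solutions that are bounded at infinity are the multiples of $r^{1-d/2}K_{d/2-1}(r/\sigma)$, where $K$ is the modified Bessel function. By Eq. 2, the Laplace profile is one of them, and normalization identifies it with $\varphi$. Q.E.D.

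**Proof of Theorem 1.3(b):** We test the hypothesis on nearly periodic signals whose basins can be computed.

*Step 1: admissible test signals.* Fix orthonormal coordinates and $s>0$. Put

$$T=2\pi/s,\qquad q_0(a)=-\sum_j\cos(sa_j),\qquad B=[-T/8,\,9T/8]^d.$$

The gradient of $q_0$ points strictly outward on the faces of $B$. Its stationary points in $B$ are nondegenerate, and exactly one is a peak. These properties persist under small $C^2$ perturbations on $B$.

Let $p$ be smooth and bounded, with bounded derivatives. Suppose that $q(a)=E\,p(a-N)$ is such a perturbation of $q_0$, and let $R$ be the basin of its peak in $B$. We claim that

$$\int_R(p-q)=0. \tag{10}$$

Choose a constant $p_0>\sup|p|$, and apply the hypothesis to the signal proportional to $\zeta_n(p_0+p)$. Without its normalizing constant, this signal equals $p_0+p$ on $B$ for large $n$. Its noisy version converges to $p_0+q$ in $C^2(B)$, by dominated convergence. The corresponding basins $R_n$ lie in $B$, because no path enters $B$.

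Under the flow of $\nabla q$, almost every point of $B$ either converges to the peak or leaves $B$, since the stable manifolds of the other stationary points are null sets. For a fixed starting point, both outcomes persist under small $C^2$ perturbations. So $1_{R_n}\to1_R$ almost everywhere, and Eq. 10 follows.

*Step 2: every projection of $N$ is Laplace or zero.* The function $\psi(\xi)=Ee^{-i\xi\cdot N}$ has no zero in some ball $|\xi|<s_0$. Write $\kappa(u)=1/\psi(u,0,\dots,0)-1$. For $0<u<s<s_0$, complex $z$, and small real $\delta$, take

$$q=q_0+\delta\operatorname{Re}(ze^{iua_1}).$$

We obtain $p$ by dividing each Fourier coefficient of $q$ by the corresponding value of $\psi$.

The basin is $(t_0,t_1)\times(0,T)^{d-1}$, where $t_j(\delta)$ is the minimum in the first coordinate near $jT$. Implicit differentiation gives

$$t_j'(0)=-\operatorname{Re}(iuze^{iujT})/s^2.$$

The terms in $a_2,\dots,a_d$ integrate to zero in Eq. 10, leaving

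$$\int_{t_0}^{t_1}\operatorname{Re}\big[-\kappa(s)e^{ist}+\delta\,\kappa(u)ze^{iut}\big]\,dt=0.$$

Differentiating at $\delta=0$ gives

$$\operatorname{Re}\Big[iuz\,(e^{iuT}-1)\Big(\frac{\operatorname{Re}\kappa(s)}{s^2}-\frac{\kappa(u)}{u^2}\Big)\Big]=0.$$

Here $z$ is arbitrary and $e^{iuT}\ne1$. Hence $\kappa(u)=Cu^2$ on $(0,s)$ for a real constant $C$, and $C\ge0$ because $|\psi|\le1$.

A characteristic function that agrees near 0 with an analytic characteristic function agrees with it everywhere. So the first coordinate of $N$ is centered Laplace or zero. The first axis was arbitrary. Therefore $N$ has a finite covariance matrix $2\Sigma$, and

$$\psi(\xi)=\frac1{1+\xi^{\mathsf T}\Sigma\xi}.$$

This completes the proof when $d=1$.

*Step 3: $\Sigma$ is a multiple of the identity.* Choose coordinates in which $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)$. Every bounded smooth $q$ with bounded derivatives is then the noisy version of

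$$p=q-\sum_j\sigma_j^2\,\partial_j^2q.$$

We construct a basin with one curved face. Take $s=1$ and small $\delta\ne0$, and set

$$\gamma(t)=\delta\cos t,\qquad w(t)=\frac{\gamma'(t)\sin t-\sin\gamma(t)}{1+\gamma'(t)^2}.$$

Let $\rho$ be smooth and supported in $(-1,1)$, with $\rho(t)=t$ near 0. Define

$$q(a)=q_0(a)+\rho\big(a_1-\gamma(a_2)\big)\,w(a_2).$$

This is within $O(\delta)$ of $q_0$ in $C^2$.

On the surface $a_1=\gamma(a_2)$, we have $\partial_1q=\sin\gamma+w$ and $\partial_2q=\sin a_2-\gamma'w$. The choice of $w$ gives $\partial_1q=\gamma'\partial_2q$, so the gradient is tangent to this surface. It is also tangent to the hyperplanes $a_1=2\pi$ and $a_j\in\{0,2\pi\}$ for $j\ge2$. For $j=2$ this holds because $\gamma$ and $w$ are even and $2\pi$-periodic. Up to a null set, the basin is therefore

$$R=\{\gamma(a_2)<a_1<2\pi,\ \ 0<a_j<2\pi\text{ for }j\ge2\}.$$

The divergence theorem gives $\int_R\nabla^2q=0$. Direct integration gives $\int_R\partial_j^2q=0$ for $j\ge3$, and

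$$\int_R\partial_1^2q=-(2\pi)^{d-2}\int_0^{2\pi}\gamma'(t)\big[\sin t-\gamma'(t)w(t)\big]\,dt=(2\pi)^{d-2}\pi\delta+O(\delta^3)\ne0.$$

Eq. 10 now reads $(\sigma_1^2-\sigma_2^2)\int_R\partial_1^2q=0$, so $\sigma_1^2=\sigma_2^2$. The same argument applies to every pair of coordinates. Q.E.D.

## References

1. Ventura V (2009) Traditional waveform based spike sorting yields biased rate code estimates. *Proc Natl Acad Sci USA* 106:6921–6926.
2. Shoham S, Fellows MR, Normann RA (2003) Robust, automatic spike sorting using mixtures of multivariate t-distributions. *J Neurosci Methods* 127:111–122.
3. Fukunaga K, Hostetler LD (1975) The estimation of the gradient of a density function, with applications in pattern recognition. *IEEE Trans Inf Theory* 21:32–40.
4. Chacón JE (2015) A population background for nonparametric density-based clustering. *Stat Sci* 30:518–532.
5. Swindale NV, Spacek MA (2014) Spike sorting for polytrodes: A divide and conquer approach. *Front Syst Neurosci* 8:6.
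6. Arias-Castro E, Mason D, Pelletier B (2016) On the estimation of the gradient lines of a density and the consistency of the mean-shift algorithm. *J Mach Learn Res* 17(43):1–28.
7. Azizyan M, Chen Y-C, Singh A, Wasserman L (2015) Risk bounds for mode clustering. arXiv:1505.00482.
8. Chacón JE (2016) Mixture model modal clustering. arXiv:1609.04721.
9. Kotz S, Kozubowski TJ, Podgórski K (2001) *The Laplace Distribution and Generalizations* (Birkhäuser, Boston).
10. Stefanski LA, Carroll RJ (1990) Deconvoluting kernel density estimators. *Statistics* 21:169–184.
11. Bader RFW (1990) *Atoms in Molecules: A Quantum Theory* (Oxford Univ Press, Oxford).
12. Nazarov F, Sodin M, Volberg A (2007) Transportation to random zeroes by the gradient flow. *Geom Funct Anal* 17:887–935.
13. Chatterjee S, Peled R, Peres Y, Romik D (2010) Gravitational allocation to Poisson points. *Ann Math* 172:617–671.
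14. Liu Z, Luo D, Xu Y, Jaakkola T, Tegmark M (2023) GenPhys: From physical processes to generative models. arXiv:2304.02637.
15. Lee C-K, et al. (2026) Beckmann transport models: From autonomous flows to one-step maps. arXiv:2608.01692.
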